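\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gk}{\mathcal{G}^{p,k}_{\mathcal{X}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Detours and Voids: A Short Proof that Nearest Neighbor Graphs Preserve Path Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the spanner theorem of Little, McKenzie and Murphy. The theorem states that power-weighted shortest path distances on $n$ random points of a manifold can, with high probability, be computed exactly in the $k$-nearest neighbor graph, where $k$ is an explicit multiple of $\log n$. The proof rests on one observation: an edge that no detour can beat lies near a large region free of data. Its tools are Minkowski's inequality, polar coordinates and the union bound. It covers every power $p>1$, including the range $p>2$, where a lemma in the original argument fails. It also gives a smaller constant, which does not depend on the density and stays bounded as $p\to1$.
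\end{abstract}

\section{Introduction}

Many methods for clustering and semi-supervised learning compare data points along paths through the data. Charging each step a power of its length makes such paths follow densely sampled regions, and yields a metric that reflects both the shape and the density of the sample \cite{HDH,GJS,MD}. This metric is defined on a complete graph, so it is expensive to compute unless most edges can be discarded in advance.

\subsection{Power-Weighted Shortest Path Distances}

Let $\X=\{x_i\}_{i=1}^n\subset\R^D$ and fix $p\in(1,\infty)$.

\begin{defn}
The \emph{power-weighted shortest path distance (PWSPD)} between $x,y\in\X$ is
\[
\ell_p(x,y)=\min\Big(\sum_{j=1}^{m}\|z_j-z_{j-1}\|^p\Big)^{1/p},
\]
where the minimum is over all paths $x=z_0,z_1,\dots,z_m=y$ in $\X$. A graph on $\X$ is a \emph{$1$-spanner} if it contains a minimizing path for every pair $x,y$.
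\end{defn}

Let $\Gk$ be the graph joining each point to its $k$ nearest neighbors ($k$NNs). For random samples, Groisman, Jonckheere and Sapienza \cite{GJS} showed that $k$ of order $\log n$ preserves shortest paths with high probability. Chu, Miller and Sheehy \cite{CMS} obtained a $1$-spanner with $k=O(2^d\log n)$ for $p\ge2$, where $d$ is the intrinsic dimension. Little, McKenzie and Murphy \cite[Theorem 3.9]{LMM} gave an explicit constant for all $p>1$. Their theorem states that under Assumption~\ref{ass} below, for a manifold of positive reach and $n$ sufficiently large, $\Gk$ is a $1$-spanner with probability at least $1-1/n$ whenever
\begin{equation}\label{eq:LMM}
k\ \ge\ 4\kappa_0^2\,\frac{f_{\max}}{f_{\min}}\left[\frac{4}{4^{1-1/p}-1}\right]^{d/2}\log n .
\end{equation}

\subsection{Summary of Contributions}

First, we prove this theorem from two elementary lemmas, without appeal to earlier results. The proof in \cite{LMM} analyzes the shape of a $p$-dependent region by implicit differentiation, moves that region onto the manifold using a reach estimate from \cite{BLW}, and excludes long edges using a convergence theorem from \cite{MD}. None of these steps is needed here. One inequality for following a curve through the data (Lemma~\ref{lem:walk}) serves for both long and short edges.

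Second, the proof is valid for all $p>1$. The argument in \cite{LMM} relies on an inclusion that holds only for $p\le2$ (see Section~\ref{sec:compare}). We know of no earlier complete proof that \eqref{eq:LMM} suffices for all $p>2$.

Third, the conclusion is stronger: $k\ge5\kappa_0\,2^{d/p}\log n$ is enough, and the reach plays no role.

\subsection{Notation}

Table~\ref{tab:notation} lists the main symbols. We work in the following setting.

\begin{assumption}\label{ass}
$\M\subset\R^D$ is a compact, connected, $d$-dimensional $C^1$ submanifold, and there are $\kappa_0\ge1$ and $\epsilon_0>0$ such that
\begin{equation}\label{eq:vol}
\kappa_0^{-1}\omega_d\,t^d\le\vol(\M\cap B(x,t))\le\kappa_0\,\omega_d\,t^d
\qquad(x\in\M,\ 0<t<\epsilon_0).
\end{equation}
The points of $\X$ are i.i.d.\ with a law $\mu$ whose density $f$ on $\M$ is continuous and satisfies $0<f_{\min}\le f\le f_{\max}$.
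\end{assumption}

Boundaries, corners and convex bodies are allowed. By a $C^1$ submanifold we mean only that each point has a neighborhood in $\M$ which is the image, under a $C^1$ embedding, of a convex subset of $\R^d$ with nonempty interior.

\begin{table}[htb]
\centering\small
\begin{tabular}{c|l}
\toprule
\textsc{Notation}&\textsc{Definition}\\
\midrule
$B(x,t)$&closed ball in $\R^D$ with center $x$ and radius $t$\\
$\omega_d$&volume of the unit ball of $\R^d$\\
$\vol$, $|\cdot|$&volume on $\M$, Lebesgue measure on $\R^d$\\
$V_h$&the \emph{void} at scale $h$, namely $\{u\in\M:\dist(u,\X)>h\}$\\
$O(\epsilon)$&a term bounded by $\epsilon$ times a constant depending only on $d$\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:notation}
\end{table}

\section{Local Analysis: Critical Edges and Voids}

This section is deterministic. As in \cite{CMS,LMM}, we study the edges that cannot be improved.

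\begin{defn}
An edge $\{x,y\}$ between distinct points of $\X$ is \emph{critical} if $\ell_p(x,y)=\|x-y\|$.
\end{defn}

Every edge of a minimizing path is critical, since otherwise it could be replaced by a cheaper path. So a graph containing all critical edges is a $1$-spanner.

We use two standard consequences of Assumption~\ref{ass}.
\begin{enumerate}
\item[(M1)] For each $\epsilon>0$ there is $\delta\in(0,\epsilon_0)$ such that every set $\M\cap B(x,\delta)$ with $x\in\M$ lies in an \emph{$\epsilon$-chart}. This means a subset of $\M$ on which $f$ varies by a factor of at most $1+\epsilon$, identified with a convex subset of $\R^d$ by a bijection that changes distances by a factor of at most $1+\epsilon$.
\item[(M2)] There is a constant $A$ such that any $x,y\in\M$ are joined by a curve in $\M$ of length at most $A\|x-y\|$.
\end{enumerate}
For (M1), parametrize $\M$ near a given point, make the differential there isometric by a linear change of variables, and restrict to a small ball. Then take a Lebesgue number of the resulting cover. For (M2), use a chart segment if $\|x-y\|\le\delta$. Otherwise use a chain of boundedly many such segments, which exists by compactness and connectedness.

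\subsection{Following a Curve Through the Data}

Since $p>1$, many short steps cost almost nothing. Following a curve therefore costs little more than crossing the void along it. The case of an empty void is familiar; see for example \cite{MD}.

\begin{lem}\label{lem:walk}
Let $\gamma$ be a curve in $\M$ of length $L$ whose two ends lie within distance $h>0$ of $z\in\X$ and $z'\in\X$, respectively. If $\gamma$ spends length $a$ in $V_h$, then
\[
\ell_p(z,z')\le a+3h\,(1+L/h)^{1/p}.
\]
\end{lem}

\begin{proof}
Parametrize $\gamma$ by arc length. Put $t_0=0$, and let $t_j$ be the first time $t\ge\min\{t_{j-1}+h,L\}$ with $\gamma(t)\notin V_h$. We reach $t_m=L$ with $1\le m\le1+L/h$. Pick $z_j\in\X$ within distance $h$ of $\gamma(t_j)$, taking $z_0=z$ and $z_m=z'$. If $\gamma$ spends length $a_j$ in $V_h$ between $t_{j-1}$ and $t_j$, then $t_j-t_{j-1}\le a_j+h$, so $\|z_j-z_{j-1}\|\le a_j+3h$. By Minkowski's inequality,
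\[
\ell_p(z,z')\le\Big(\sum_j a_j^p\Big)^{1/p}+3h\,m^{1/p}\le a+3h\,m^{1/p}.\qedhere
\]
\end{proof}

\subsection{Critical Edges Force Large Voids}

If $\{x,y\}$ is critical, then the void must obstruct every detour $x\to u\to y$ along two segments. Polar coordinates convert this into a lower bound on the volume of the void, much as in the classical proof of the Poincar\'e inequality on convex sets \cite[Section 7.8]{GT}. Set
\[
\theta=\frac{2^{-d/p}}{2\kappa_0}\quad\text{if }d\ge2,
\qquad\qquad
\theta=1\quad\text{if }d=1 .
\]

\begin{lem}\label{lem:void}
For each $\epsilon\in(0,\frac1{10})$ there are $\eta,r_0>0$, independent of $\X$, with the following property. If $\{x,y\}$ is critical and $r=\|x-y\|\le r_0$, then the sets $B=\M\cap B(x,r)$ and $H=V_{\eta r}\cap B(x,3r/\epsilon)$ satisfy
\[
\mu(H)\ge(1-O(\epsilon))\,\theta\,\mu(B\setminus H).
\]
\end{lem}

\begin{proof}
Since $p>1$, we can choose $\eta$ so that $3\eta\,(1+2/(\epsilon\eta))^{1/p}\le\epsilon$. Put $R=r/\epsilon$. Lemma~\ref{lem:walk} with $h=\eta r$ then gives:
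\begin{itemize}
\item[$(*)$] A curve in $\M$ of length at most $2R$ that starts at $w\in\{x,y\}$ and ends within $\eta r$ of $z\in\X$ spends length at least $\ell_p(w,z)-\epsilon r$ in $H$.
\end{itemize}
Take $r_0=\epsilon\delta/3$ with $\delta$ from (M1), and work in an $\epsilon$-chart containing $\M\cap B(x,3R)$. Passing to the chart changes lengths, volumes and ratios of $\mu$-measures by factors $1+O(\epsilon)$. It is therefore enough to prove the inequality for Lebesgue measure in the chart. Note that $|B|\le(1+\epsilon)^d\omega_dr^d$.

If $d=1$, apply $(*)$ to the segment $[x,y]$, all but $O(\epsilon)r$ of which lies in $B$. This gives $|H\cap B|\ge(1-O(\epsilon))r$, and hence $|B\setminus H|\le(1+O(\epsilon))r$, as required.

Let $d\ge2$ and $W=\M\cap B(x,R)$. Each $u\in W\setminus H$ is within $\eta r$ of some $z\in\X$. By criticality,
\[
r^p\le\ell_p(x,z)^p+\ell_p(y,z)^p,
\]
so $\ell_p(w,z)\ge2^{-1/p}r$ for some $w\in\{x,y\}$. The segment $[w,u]$ has chart length at most $R'=(1+\epsilon)^2R$, and length at most $2R$ in $\M$. By $(*)$, it spends chart length at least $s=(2^{-1/p}-\epsilon)r/(1+\epsilon)$ in $H$.

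Let $\Omega_w$ be the set of unit vectors $v$ for which the ray $\{w+tv:t\ge0\}$ spends length at least $s$ in $H$. We have shown that $W\subset H\cup S_x\cup S_y$, where $S_w=\{w+tv:v\in\Omega_w,\ 0\le t\le R'\}$. Since $t^{d-1}$ is increasing, polar coordinates about $w$ give
\[
|H|\ \ge\ \int_{\Omega_w}\int_0^\infty\mathbf 1_H(w+tv)\,t^{d-1}\,dt\,dv
\ \ge\ \int_{\Omega_w}\int_0^s t^{d-1}\,dt\,dv
\ =\ (s/R')^d\,|S_w| .
\]
Therefore
\[
|W|\le\big(1+2(R'/s)^d\big)|H|=(1+O(\epsilon))\,2^{1+d/p}\,\epsilon^{-d}\,|H| .
\]
On the other hand, \eqref{eq:vol} gives $|W|\ge(1-O(\epsilon))\,\kappa_0^{-1}\epsilon^{-d}\,|B|$. Hence $|H|\ge(1-O(\epsilon))\,\theta\,|B|$.
\end{proof}

\section{Global Analysis: Spanners for PWSPD}

A critical edge that is missing from $\Gk$ places a large empty region near a ball containing $k$ data points. To bound the probability of this, we approximate the empty region by a union of small cubes. Tiling arguments and comparisons of this kind are standard in work on the connectivity of random $k$NN graphs \cite{BBSW,Walters}. Conditioning on the ball $B(x,r)$ is also the probabilistic step in \cite{LMM}.

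\subsection{Nearest Neighbor Graphs Are Spanners}

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass} holds and $p>1$. Let $c=5\kappa_0\,2^{d/p}$ if $d\ge2$, and $c=3$ if $d=1$. If $k\ge c\log n$, then $\Gk$ is a $1$-spanner with probability $1-o(1/n)$, uniformly in $k$.
\end{thm}

\begin{proof}
We have $c\log(1+\theta)>2$. For $d=1$ this reads $3\log2>2$. For $d\ge2$ we have $c=5/(2\theta)$ and $\theta\le\frac12$, so concavity gives $c\log(1+\theta)\ge5\log\frac32>2$. Fix $\epsilon$ so small that the factor $\theta'=(1-O(\epsilon))\theta$ in Lemma~\ref{lem:void} satisfies $b:=c\log(1+\theta')>2$. Put $h=(n^{-1}\log^2n)^{1/d}$.

\emph{Long edges.} By \eqref{eq:vol}, a maximal $h/2$-separated subset of $\M$ has $O(n)$ points. The ball of radius $h/2$ about any one of them misses $\X$ with probability at most $\exp(-c_1\log^2n)$, for a constant $c_1>0$. So $V_h=\emptyset$ with probability $1-o(1/n)$. In that case, Lemma~\ref{lem:walk} and (M2) show that the length $r$ of any critical edge satisfies $r/h\le3(1+Ar/h)^{1/p}$. Since $p>1$, this forces $r\le Ch$ for a constant $C=C(A,p)$.

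\emph{Short edges.} Let $n$ be so large that $Ch\le r_0$, and fix $i\ne j$. By \eqref{eq:vol}, the event $\|x_i-x_j\|\le Ch$ has probability $O(n^{-1}\log^2n)$. Condition on $x=x_i$ and $y=x_j$ with $0<r=\|x-y\|\le Ch$, and let $B,H$ be as in Lemma~\ref{lem:void}. Cover $B(x,3r/\epsilon)$ by $N$ cubes of diameter $\eta r$, where $N$ depends only on $\epsilon,\eta,D$.

Suppose $\{x,y\}$ is critical and is not in $\Gk$. Then $B$ contains at least $k$ of the other $n-2$ points. The union $E$ of the cubes that meet $H$ contains no data point, by the definition of $V_{\eta r}$. Since $E\supset H$, Lemma~\ref{lem:void} gives
\begin{equation}\label{eq:E}
\mu(E)\ge\theta'\mu(B\setminus E).
\end{equation}
Now fix any one of the at most $2^N$ unions of cubes $E$ that satisfy \eqref{eq:E}. Given which of the other points fall in $B\cup E$, each of these misses $E$ independently with probability $\mu(B\setminus E)/\mu(B\cup E)\le1/(1+\theta')$. So the probability that there are at least $k$ of them and all miss $E$ is at most $(1+\theta')^{-k}\le n^{-b}$.

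Summing over $E$ and over $i,j$, the probability that some critical edge of length at most $Ch$ is missing from $\Gk$ is at most
\[
n^2\cdot O(n^{-1}\log^2n)\cdot2^N n^{-b}=o(1/n).\qedhere
\]
\end{proof}

\begin{cor}[{\cite[Theorem 3.9]{LMM}}]
Suppose Assumption~\ref{ass} holds, $p>1$ and $n$ is sufficiently large. If $k$ satisfies \eqref{eq:LMM}, then $\Gk$ is a $1$-spanner with probability at least $1-1/n$.
\end{cor}

\begin{proof}
Since
\[
\frac{4}{4^{1-1/p}-1}=\frac{4\cdot4^{1/p}}{4-4^{1/p}}\ge\frac43\cdot4^{1/p},
\]
the coefficient of $\log n$ in \eqref{eq:LMM} is at least $4(4/3)^{d/2}\kappa_0\,2^{d/p}$. This exceeds $3$ for $d=1$, and is at least $\frac{16}{3}\kappa_0\,2^{d/p}$ for $d\ge2$. So Theorem~\ref{thm:main} applies.
\end{proof}

As in the statement of \cite[Theorem 3.9]{LMM}, the required size of $n$ is left unspecified. Here it must absorb the factor $2^N$ and may be very large, especially for $p$ near $1$. We do not claim the explicit sample size proposed in the discussion after that theorem.

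\subsection{Comparison with the Two-Step Argument}\label{sec:compare}

The proofs in \cite{GJS,CMS,LMM} discard an edge $\{x,y\}$ of length $r$ by finding a single data point in
\[
\mathcal D=\{z:\|x-z\|^p+\|z-y\|^p\le r^p\}.
\]
The constant in \eqref{eq:LMM} comes from \cite[Lemma 3.6]{LMM}, which asserts that $\mathcal D$ contains the ball of radius $r\sqrt{4^{-1/p}-1/4}$ about $(x+y)/2$. This is correct for $p\le2$. For $p>2$ the radius exceeds $r/2$, so the ball contains points beyond $y$ on the line through $x$ and $y$. Such points are farther than $r$ from $x$ and do not lie in $\mathcal D$.

The volume bound derived from this inclusion also fails when $p$ and $d$ are large. In $\R^d$, the set $\mathcal D$ lies in $B(x,r)\cap B(y,r)$, which occupies a fraction
\[
\frac{2\omega_{d-1}}{\omega_d}\int_{1/2}^1(1-t^2)^{(d-1)/2}\,dt=O\big(d^{-1/2}(3/4)^{d/2}\big)
\]
of $B(x,r)$. The fraction occupied by the asserted ball tends to $(3/4)^{d/2}$ as $p\to\infty$. Lemma~\ref{lem:void} avoids this obstacle by allowing detours with many steps, and then the shape of $\mathcal D$ never enters.

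\section{Conclusion and Future Work}

The spanner property follows from the fact that a critical edge forces a large void. The factor $2^{d/p}$ has a simple source. If $x$ and $y$ have no other data point within distance $2^{-1/p}r$, then every detour pays at least $r^p/2$ on its first step and again on its last, so $\{x,y\}$ is critical. It would be interesting to derive a matching lower bound on $k$ from this configuration. It would also be useful to know whether a bound like that of Theorem~\ref{thm:main} holds at sample sizes met in practice.

\end{document}
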